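\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{Growth exponents in polynomial optimization over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a polynomial of degree at most $d$, let $S\subset\R^n$ be an
unbounded polyhedron, and let $\psi(t)$ be the least value of $f$ at the
points of $S$ of norm $t$. This function describes $f$ along the lowest
branch of its tangency variety. For each $d$ we find all powers of $t$ that
can govern $\psi$ at infinity. For $d=3$ there are exactly ten behaviours
over all dimensions: up to an additive constant and a positive factor,
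$\psi$ is eventually zero or is asymptotic to one of
$\pm t$, $\pm t^2$, $\pm t^3$, $-t^{3/2}$, $-t^{-1}$, $-t^{-3}$.
For $d\ge4$ every nonzero rational exponent not exceeding $d-2$ occurs with
both signs. The results also cover lower semi-continuous functions with
polynomial pieces on polyhedra.
\end{abstract}

\maketitle

\section{Introduction}

Objective functions of low degree are unusually well behaved on polyhedra.

Frank and Wolfe~\cite{FW} showed in 1956 that a quadratic program with finite
optimal value has a solution. In 1982, Andronov, Belousov and
Shironin~\cite{ABS} obtained the same conclusion for cubic objectives; a
detailed proof is given by Klatte~\cite{Klatte}. Bienstock, Del Pia and
Hildebrand~\cite[Theorem~5.2]{BDH} later proved that a cubic which is
unbounded from below on a polyhedron is so along a ray, and Del
Pia~\cite{DelPia} found an integer counterpart. These statements fail in
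degree four.

For polynomials of arbitrary degree, H\`a and Ph\d{a}m~\cite{HP} used tangency
curves in 2008 to compute the exponent of growth at infinity. The role of
this exponent in the stability of coercivity is studied
in~\cite{BB,BS,Pham}.

In 2023, Lee, Lee and Ph\d{a}m~\cite{LLP}, extending~\cite{Pham}, attached
finitely many functions $f_k(t)$ to a semi-algebraic function $f$ on a closed
semi-algebraic set $S$, one for each branch at infinity of the tangency
variety. Their criteria for boundedness, solvability and coercivity use the
limits $\lambda_k$ and the leading terms $a_kt^{\alpha_k}$ of these
functions. The lowest of the $f_k$ is
\[
\psi(t):=\min\{f(x)\mid x\in S,\ \|x\|=t\}.
\]
In that generality the exponents are arbitrary rational numbers. We ask what
becomes of them in the classical setting: \emph{which exponents can the
lowest branch have when $S$ is a polyhedron and $f$ has given degree?}

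\subsection*{Contributions}
Unless $\psi$ is eventually constant, it is asymptotic to $at^\alpha$ with
$a\ne0$ and $\alpha\in\Q^*:=\Q\setminus\{0\}$, once its limit, if finite, has
been subtracted. Let $E_d^+$ and $E_d^-$ be the sets of exponents $\alpha$
that occur with $a>0$ and $a<0$, respectively, in degree at most $d$ and in
any number of variables. We determine these sets for every $d$.
\begin{itemize}
\item In degree three they are finite:
\[
E_3^+=\{1,2,3\},\qquad E_3^-=\{-3,\,-1,\,1,\,\tfrac32,\,2,\,3\}.
\]
\item For $d\ge4$ they are
\[
E_d^+=\{d-1,d\}\cup\{\alpha\in\Q^*\mid\alpha\le d-2\},
\]
\[
E_d^-=\{d\}\cup\{\alpha\in\Q^*\mid\alpha\le d-1\}.
\]
\item Finiteness in degree three is special to the lowest branch: the other
branches of cubics realize infinitely many exponents.
\end{itemize}

The first item comes from a sensitivity theorem. If a cubic is minimized over
parallel slices of a polytope, at height $s\to0^+$, then the first term of
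the optimal value that is not a multiple of $1$, $s$, $s^2$ or $s^3$ is a
negative multiple of $s^{3/2}$, $s^4$ or $s^6$, if there is such a term.
Unlike the usual higher-order expansions of perturbation
theory~\cite{BonnansShapiro}, this requires no second-order sufficient
condition.

The closest earlier results give two exclusions. By~\cite{ABS}, $E_3^+$ has
no negative element, and by~\cite{BDH}, $E_3^-$ does not meet $(0,1)$. To our
knowledge, even the finiteness of $E_3^\pm$ is new. Degrees one and two are
included for completeness; they follow from known facts on parametric
quadratic programs, see for instance~\cite[Claim~3.2]{LLiP}. We borrow from
the proofs in~\cite{BDH,Klatte} the idea of passing to a smallest face and
moving along a limit direction. The additional ingredients are a second
rescaling of the curve of minimizers and the comparison arguments of
Lemmas~\ref{tangent} and~\ref{transversal}.

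Section~\ref{prelim} collects standard facts. Section~\ref{branches} analyses
curves of minimizers, and Section~\ref{results} deduces the theorems. The
problems realizing the exponents are constructed in Section~\ref{examples}.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the
maximum norm, and $\mathbb{B}_R$ for the closed Euclidean ball of radius $R$
about the origin. The function $\delta_D$ equals $0$ on $D$ and $+\infty$
elsewhere. The notation $g\sim h$ means $g/h\to1$, and $g\asymp h$ means that
$g/h$ eventually lies between two positive constants.

\subsection{Polyhedra}
A \emph{polyhedron} is a finite intersection of closed half-spaces, and a
\emph{polytope} is a bounded polyhedron.

\begin{lemma}[Hoffman~\cite{Hoffman}]\label{hoffman}
For each real matrix $U$ there is $C>0$ with the following property. If the
system $Uy\le b$ is solvable, then for every $x$ it has a solution $y$ with
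$\|y-x\|\le C\|(Ux-b)_+\|$.
\end{lemma}

\begin{lemma}[see~\cite{Rockafellar}]\label{polyhedra}
A polyhedral cone is finitely generated. A linear function bounded from below
on a nonempty polyhedron has a minimum there. If a polyhedron $D$ contains
the origin, then $\R_+D$ is a polyhedral cone that agrees with $D$ near the
origin.
\end{lemma}

\subsection{Semi-algebraic geometry}
Sets defined from semi-algebraic data by first-order formulas are
semi-algebraic. We also use the following facts freely; see~\cite{BCR,HPbook}.

\begin{lemma}\label{sa}
\begin{enumerate}
\item[(i)] A semi-algebraic subset of $\R$ contains or misses some interval
$(0,\epsilon)$.
\item[(ii)] A semi-algebraic family of nonempty sets has a semi-algebraic
selection.
\item[(iii)] A semi-algebraic function $h\colon(0,\epsilon)\to\R$ is given
near $0$ by a convergent Puiseux series. In particular, for small $s>0$ it is
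analytic and monotone. Either it vanishes for small $s$, or
$h(s)\sim cs^\beta$ with $c\ne0$ and $\beta\in\Q$, and then
$sh'/h\to\beta$ and $s^2h''/h\to\beta(\beta-1)$.
\end{enumerate}
\end{lemma}

The substitution $s=1/t$ gives the corresponding statements at infinity.

\section{The lowest branch}\label{branches}

\begin{definition}
Let $d\ge1$. A pair $(f,S)$ is a \emph{polyhedral problem of degree at most
$d$} if $S\subset\R^n$ is a finite union of polyhedra,
\[
f=\min_{i}\,(g_i+\delta_{S_i})
\]
for finitely many polynomials $g_i$ of degree at most $d$ and polyhedra
$S_i$, and the set $\{x\in S\mid f(x)<+\infty\}$ is unbounded.
\end{definition}

The basic case is one polynomial on one unbounded polyhedron, but nonsmooth
and discontinuous objectives are allowed. For large $t$ the functions
\[
\psi(t):=\min_{x\in S,\ \|x\|=t}f(x),\qquad
\phi(t):=\min_{x\in S,\ \|x\|_\infty=t}f(x)
\]
are finite and semi-algebraic. Put $\lambda_*:=\lim_{t\to+\infty}\psi(t)$.

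The \emph{tangency variety} of~\cite{LLP} consists of the points
$x\in S$ with $f(x)<+\infty$ and $0\in\partial f(x)+N(x;S)+\R x$, where the
subdifferential and the normal cone are the limiting ones. Under a
qualification condition, automatic for polynomials, its part outside a large
ball splits into finitely many branches on which $f(x)=f_k(\|x\|)$. Then
$\psi$ is the lowest of the $f_k$ and $\lambda_*=\min_k\lambda_k$
\cite[Lemmas~3.9--3.11]{LLP}. We work with $\psi$ directly, so we need no
qualification condition.

\begin{definition}
Let $h$ be a real semi-algebraic function defined for large $t$. Put
$\tilde h:=h-\lim h$ if the limit at $+\infty$ is finite, and $\tilde h:=h$
otherwise. We say that $h$ has \emph{constant type} if $\tilde h$ is
eventually zero, and \emph{type $(\pm,\alpha)$} if
$\tilde h(t)\sim at^\alpha$ with $\pm a>0$; here necessarily
$\alpha\in\Q^*$. The set $E_d^\pm$ consists of all $\alpha$ such that $\psi$
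has type $(\pm,\alpha)$ for some polyhedral problem of degree at most $d$.
\end{definition}

\begin{lemma}\label{norms}
The functions $\psi$ and $\phi$ have the same limit and the same type.
\end{lemma}

\begin{proof}
Both are eventually monotone, and
$\|x\|_\infty\le\|x\|\le\sqrt n\|x\|_\infty$. So for large $t$,
\[
\psi(t)\ge\min\{\phi(t/\sqrt n),\phi(t)\},\qquad
\phi(t)\ge\min\{\psi(t),\psi(\sqrt n\,t)\}.
\]
Hence the limits agree. Each of $\tilde\psi,\tilde\phi$ is eventually zero or
asymptotic to a multiple of a power. The same inequalities therefore give
$c_1\tilde\phi\le\tilde\psi\le c_2\tilde\phi$ for large $t$, with constants
$c_1,c_2>0$.
\end{proof}

We next bring infinity to a finite distance. Let $P$ be a polytope, let
$\sigma$ be an affine function with $\min_P\sigma=0<\max_P\sigma$, and let
$G$ be a polynomial. For small $s\ge0$ put
\begin{equation}\label{value}
P_s:=\{y\in P\mid\sigma(y)=s\},\qquad m(s):=\min_{y\in P_s}G(y).
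\end{equation}
The function $m$ is semi-algebraic. By Lemma~\ref{hoffman}, the Hausdorff
distance between $P_s$ and $P_{s'}$ is $O(|s-s'|)$, so $m$ is Lipschitz.

\begin{lemma}\label{projective}
For a polyhedral problem of degree at most $d$ there are an index $i$ and a
polytope $P\subset\R^n\times\R$ such that, with $\sigma(y,s):=s$ and the
polynomial $G(y,s):=s^dg_i(y/s)$, we have
\[
\phi(t)=t^dm(1/t)\quad\text{for large }t.
\]
Moreover, if $(y,s)\in P$ and $s>0$, then $y/s\in S\cap S_i$ and
$\|y\|_\infty=1$.
\end{lemma}

\begin{proof}
Write each $S\cap S_i$ as a finite union of polyhedra $D=\{x\mid Ux\le b\}$,
on each of which $\|x\|_\infty=\varepsilon x_j$ for a fixed $j$ and a fixed
sign $\varepsilon$. For unbounded $D$ put
\[
P:=\{(y,s)\mid Uy\le sb,\ \varepsilon y_j=1,\ \|y\|_\infty\le1,\ 0\le s\le1\}.
\]
For large $t$, the map $x\mapsto(x/t,1/t)$ sends the nonempty set
$\{x\in D\mid\|x\|_\infty=t\}$ onto $P_{1/t}$. So the minimum of $g_i$ on
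this set is $t^dm(1/t)$, and $P_0\ne\emptyset$ by compactness. Thus $\phi$ is
eventually the least of finitely many semi-algebraic functions of this form,
and so eventually equals one of them.
\end{proof}

The remainder of the section concerns the function~\eqref{value}. All
asymptotic notation in it refers to $s\to0^+$.

\begin{lemma}\label{normal}
Without changing $m$ near $0$, we can replace $P$ by one of its faces,
replace the ambient space by the affine hull $V$ of this face, and choose the
origin in $P_0$, so that the following holds. Put $W:=\ker\sigma\subset V$.
There is an analytic semi-algebraic curve $x(s)$, $0<s<\epsilon$, in the
interior of $P$, with $x(s)\to0$, such that:
\begin{enumerate}
\item[(i)] $\sigma(x(s))=s$ and $G(x(s))=m(s)$;
\item[(ii)] $DG(x(s))=m'(s)\sigma$;
\item[(iii)] for each $w\in W\setminus\{0\}$, the polynomial
$\tau\mapsto G(x(s)+\tau w)$ has a local minimum at $0$ and is not constant.
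\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{sa}(i), a face of $P$ contains a minimizer of $G$ on $P_s$
either for all small $s>0$ or for no small $s>0$. Replace $P$ by a minimal
face of the first kind. For small $s>0$ all minimizers are then interior
points relative to $V$. Choose a semi-algebraic selection $x(s)$ of them and
take its limit as the origin. The value $m(0)$ is unchanged by continuity.

Since $x(s)$ is interior, $DG(x(s))$ is a multiple of $\sigma$.
Differentiating (i) shows that the factor is $m'(s)$. The local minimum in
(iii) is clear. If that polynomial were constant, the line $x(s)+\R w$ would
meet the boundary of $P$ in another minimizer, which is impossible.
\end{proof}

We keep this normalization. Let $K:=\R_+P$ and $K_1:=K\cap\{\sigma=1\}$, and
choose $\delta>0$ with $K\cap\mathbb{B}_{2\delta}\subset P$. Then
\begin{equation}\label{compare}
G(y)\ge m(\sigma(y))\quad\text{for }y\in K\cap\mathbb{B}_{2\delta}
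\text{ with }\sigma(y)\text{ small}.
\end{equation}

\begin{lemma}\label{general}
The function $m''$ is bounded from above near $0$. If $\deg G\le2$, then $m$
agrees near $0$ with a polynomial of degree at most $\deg G$.
\end{lemma}

\begin{proof}
Fix $e\in K_1$. The function $\tau\mapsto G(x(s)+\tau e)-m(s+\tau)$ is
nonnegative near $\tau=0$ and vanishes there. Hence
$m''(s)\le D^2G(x(s))[e,e]$, which is bounded.

If $\deg G\le2$, the constant form $D^2G$ is positive definite on $W$ by
Lemma~\ref{normal}(iii). Differentiating $DG(x(s))|_W=0$ twice gives
$D^2G[x''(s),w]=0$ for $w\in W$. As $x''(s)\in W$, we get $x''=0$.
\end{proof}

From now on in this section, assume $\deg G\le3$. By Lemma~\ref{normal}(ii),
$DG(0)$ is a multiple of $\sigma$. Subtracting $G(0)+DG(0)$ from $G$
therefore leaves $m(s)-G(se)$ unchanged for every $e\in K_1$, and this
difference is what we want to estimate. So we assume
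\[
G(y)=A(y,y)+T(y,y,y),
\]
with $A$ symmetric bilinear and $T$ symmetric trilinear. Then $m(0)=0$ and
$m'(s)\to0$, so $m(s)=o(s)$. Letting $s\to0$ in the second-order condition
given by Lemma~\ref{normal}(iii), we see that $A$ is positive semidefinite on
$W$.

Write $x=x(s)$, $r:=\|x\|$ and $u:=\lim x/r\in K$. Lemma~\ref{normal}(ii)
reads $2A(x,\cdot)+3T(x,x,\cdot)=m'\sigma$. Dividing by $r$, we obtain a real
number $b$ such that
\begin{equation}\label{b}
2A(u,\cdot)=b\,\sigma,\qquad m'(s)/r\to b.
\end{equation}
The next two lemmas treat the cases $\sigma(u)=0$ and $\sigma(u)>0$.

\begin{lemma}\label{tangent}
If $\sigma(u)=0$, then $m(s)\sim-cs^{3/2}$ for some $c>0$.
\end{lemma}

\begin{proof}
By~\eqref{b} we have $A(u,u)=0$ and
\begin{equation}\label{lineu}
G(y+\tau u)=G(y)+\tau Q(y)+\tau^2L(y)+\kappa\tau^3,
\end{equation}
where
\[
Q(y):=b\sigma(y)+3T(y,y,u),\quad L(y):=3T(y,u,u),\quad\kappa:=T(u,u,u).
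\]
Since $u\in W$, we have $Q(x)=0$. Also $\kappa\delta^3=G(\delta u)\ge0$
by~\eqref{compare}.

If $\kappa>0$, then $Q(x)=0$ gives $-bs\sim3\kappa r^2$. Hence $b<0$ and
$r\sim(|b|s/3\kappa)^{1/2}$. Integrating $m'\sim br$ proves the assertion.

It remains to exclude $\kappa=0$. In that case $\ell:=L(x)$ is positive by
Lemma~\ref{normal}(iii), and $\ell=o(r)$ because $L(u)=0$. We shall move $x$
to the hyperplane $L=0$, then go a fixed distance along $u$, and
contradict~\eqref{compare}.

\emph{Step 1: $b\ge0$.} Fix $e\in K_1$ and $0<\tau\le\delta$.
By~\eqref{compare} and~\eqref{lineu},
\[
m(s)\le G(se+\tau u)=(\tau b+\tau^2L(e))s+O(s^2).
\]
As $m(s)=o(s)$, we get $b+\tau L(e)\ge0$. Now let $\tau\to0$.

\emph{Step 2: there is $y=y(s)\in K$ with $L(y)=0$ and $\|y-x\|=O(\ell)$,
such that either}
\[
\text{(a) }\ \sigma(y)=s,\qquad\text{or}\qquad
\text{(b) }\ \sigma(y)=0\ \text{ and }\ s=O(\ell).
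\]
If $L$ has a zero on $K_1$, the system $y\in K$, $\sigma(y)=s$, $L(y)=0$ is
solvable, and Lemma~\ref{hoffman} gives (a). Otherwise $L>0$ on $K_1$,
because $K_1$ is convex and $L(x/s)>0$. Then $L$ has a positive minimum on
$K_1$, so $s=O(\ell)$. Lemma~\ref{hoffman}, applied to the system $y\in K$,
$\sigma(y)=0$, $L(y)=0$, gives (b).

\emph{Step 3: comparison.} Put $h:=y-x$. Then $L(h)=-\ell$, and
$b\sigma(h)\le0$ by Step~1. Using $x=ru+o(r)$, $Q(x)=0$ and $\ell=o(r)$, we
find
\begin{align*}
G(y)&=m(s)+m'(s)\sigma(h)+O(\ell^2),\\
Q(y)&=b\sigma(h)+6T(x,h,u)+O(\ell^2)\le-2r\ell+o(r\ell).
\end{align*}
Therefore, for small $s$,
\[
m(\sigma(y))\le G(y+\delta u)=G(y)+\delta Q(y)
\le m(s)+m'(s)\sigma(h)-\delta r\ell.
\]
In case (a) this says $0\le-\delta r\ell$, which is false. In case (b) it
gives
\[
m(s)-sm'(s)\ge\delta r\ell\ge c\,rs
\]
for some $c>0$. In particular $m$ does not vanish identically near $0$, so
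$sm'/m\to\beta$, where $\beta>1$ because $m=o(s)$. But then~\eqref{b} and
Step~1 give
\[
\frac{m-sm'}{rs}=\Big(\frac{m}{sm'}-1\Big)\frac{m'}{r}
\longrightarrow\Big(\frac1\beta-1\Big)b\le0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{transversal}
Suppose that $\sigma(u)>0$, and put $e:=u/\sigma(u)\in K_1$. Then
$m(s)-G(se)$ vanishes for small $s$, or is asymptotic to $-cs^4$ or to
$-cs^6$ for some $c>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Write $x=s(e+z)$, so that $z=z(s)\in W$ and
$z\to0$. Choose a surjective linear map $M\colon W\to\R^k$, possibly with
$k=0$, such that $A(w,w)=\|Mw\|^2$ on $W$. By~\eqref{b}, $A(e,\cdot)$
vanishes on $W$. Hence for $w\in W$ we have
$G(s(e+w))=G(se)+s^2\Phi_s(w)$, where
\[
\Phi_s(w):=\|Mw\|^2+s\big(\xi(w)+B(w,w)+T(w,w,w)\big)
\]
and $\xi:=3T(e,e,\cdot)$, $B:=3T(e,\cdot,\cdot)$ are regarded as forms on
$W$. Put
\[
\nu(s):=\Phi_s(z)=s^{-2}\big(m(s)-G(se)\big).
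\]
The polyhedral cone $\Lambda:=\R_+(K_1-e)\subset W$ contains $z$. Choose
$\eta>0$ with $\Lambda\cap\mathbb{B}_{2\eta}\subset K_1-e$.
By~\eqref{compare}, for small $s$,
\begin{equation}\label{compare2}
\Phi_s(w)\ge\nu(s)\quad\text{for all }w\in\Lambda\cap\mathbb{B}_{2\eta}.
\end{equation}
Moreover $D\Phi_s(z)=0$, that is,
\begin{equation}\label{critical}
2\langle Mz,M\,\cdot\,\rangle
=-s\big(\xi+2B(z,\cdot)+3T(z,z,\cdot)\big)\quad\text{on }W.
\end{equation}
Consequently $\nu'=\xi(z)+B(z,z)+T(z,z,z)$. Both $\nu$ and $\nu'$ tend to
$0$, so $\nu/s\to0$. Since $(\nu/s)'=-\|Mz\|^2/s^2$, we obtain
\begin{equation}\label{integral}
\nu(s)=-s\int_0^s\frac{\|Mz(\theta)\|^2}{\theta^2}\,d\theta.
\end{equation}
If $z$ vanishes for small $s$, we are done. Otherwise $\rho:=\|z\|>0$ for
small $s$, and by~\eqref{integral} it suffices to prove that $\|Mz\|$ is
asymptotic to a positive multiple of $s$ or of $s^2$.

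\emph{Step 2: the exponent $4$.} As $M$ is surjective, vectors
$q_s\in\R^k$ converge whenever the forms $\langle q_s,M\,\cdot\,\rangle$
converge. If $\xi\ne0$, then~\eqref{critical} shows that $Mz/s$ has a nonzero
limit, as required. We assume from now on that $\xi=0$.

\emph{Step 3: the exponent $6$.} Let $v:=\lim z/\rho\in\Lambda$.
Dividing~\eqref{critical} by $s\rho$, we find $q\in\R^k$ with
\begin{equation}\label{q}
Mz=s\rho\,(q+o(1)),\qquad B(v,\cdot)=-\langle q,M\,\cdot\,\rangle.
\end{equation}
It follows that $Mv=0$, $B(v,v)=0$ and
\begin{equation}\label{Bvz}
B(v,z)=-s\rho\,(\|q\|^2+o(1)).
\end{equation}
Thus
\begin{equation}\label{linev}
\Phi_s(w+\tau v)=\Phi_s(w)+s\big(\tau Q(w)+\tau^2L(w)+\kappa\tau^3\big),
\end{equation}
where now
\[
Q(w):=2B(v,w)+3T(w,w,v),\quad L(w):=3T(w,v,v),\quad\kappa:=T(v,v,v).
\]
Since $D\Phi_s(z)=0$, we have $Q(z)=0$.

Suppose that $\kappa\ne0$. Then $-2B(v,z)\sim3\kappa\rho^2$. In particular
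$B(v,\cdot)\ne0$, so $q\ne0$ by~\eqref{q}. Now~\eqref{Bvz} and~\eqref{q} give
\[
\rho\sim\frac{2\|q\|^2}{3\kappa}\,s,\qquad
\|Mz\|\sim\frac{2\|q\|^3}{3\kappa}\,s^2,
\]
as required. The last two steps exclude $\kappa=0$.

\emph{Step 4: the case $\kappa=0$, $q\ne0$ is impossible.} By~\eqref{Bvz}, we
can fix $w\in\Lambda$ with $B(v,w)<0$, namely $w=z(s_0)$ for a small $s_0$.
Fix $\tau\in(0,\eta]$ so small that
$\omega:=-2\tau B(v,w)-\tau^2L(w)>0$, and then fix $\theta>0$ with
$\theta\|Mw\|^2<\omega$. By~\eqref{compare2} and~\eqref{linev},
\[
\nu(s)\le\Phi_s(\theta sw+\tau v)
=-\theta\big(\omega-\theta\|Mw\|^2\big)s^2+O(s^3).
\]
However, $Mz=o(s)$ by~\eqref{q}, so $\nu(s)=o(s^2)$ by~\eqref{integral}.

\emph{Step 5: the case $\kappa=0$, $q=0$ is impossible.} Here $B(v,\cdot)=0$
and $Mz=o(s\rho)$. By Lemma~\ref{normal}(iii) and~\eqref{linev},
$\ell:=L(z)$ is positive, and $\ell=o(\rho)$ since $L(v)=0$. We again move to
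the hyperplane $L=0$, but this time we must also control the image of the
displacement under $M$.

For small $s$, the vector $Mz$ stays in one closed orthant $\mathcal O$ of
$\R^k$. So $z$ lies in the fixed polyhedral cone
\[
\{w\in\Lambda\mid Mw\in\mathcal O,\ L(w)\ge0\}.
\]
Let $w_1,\dots,w_N$ generate this cone. Write $z=\sum_ic_i(s)w_i$ with
$c_i(s)\ge0$, and put
\[
h:=\sum_{i:\,L(w_i)>0}c_i(s)w_i,\qquad y:=z-h\in\Lambda.
\]
Then $L(h)=\ell$ and $L(y)=0$. Each coefficient occurring in $h$ is at most
$\ell/L(w_i)$, so $\|h\|=O(\ell)$. The vectors $Mh$ and $My$ lie in
$\mathcal O$ and add up to $Mz$, so $\|Mh\|\le\|Mz\|=o(s\rho)$. These two
bounds together give $\|Mh\|^2=o(s\rho\ell)$. From $D\Phi_s(z)=0$ and
$Q(z)=0$ we now obtain
\begin{align*}
\Phi_s(y)&=\nu(s)+\|Mh\|^2+O(s\ell^2)=\nu(s)+o(s\rho\ell),\\
Q(y)&=-6T(z,h,v)+O(\ell^2)=-2\rho\ell+o(\rho\ell).
\end{align*}
By~\eqref{linev}, for small $s$,
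\[
\Phi_s(y+\eta v)=\nu(s)-2\eta s\rho\ell+o(s\rho\ell)<\nu(s).
\]
This contradicts~\eqref{compare2}.
\end{proof}

\section{Results}\label{results}

\subsection{Optimal values of cubic problems}

\begin{theorem}\label{sensitivity}
Let $m$ be given by~\eqref{value} with $\deg G\le3$. There are a point
$\bar x\in P_0$ and a vector $e$, with $\bar x+se\in P_s$ for small $s\ge0$,
such that either $m(s)=G(\bar x+se)$ for small $s$, or
\[
m(s)=G(\bar x+se)-cs^\beta+o(s^\beta)
\quad\text{with }c>0\text{ and }\beta\in\{\tfrac32,4,6\}.
\]
\end{theorem}

\begin{proof}
Normalize as in Section~\ref{branches}, and let $\bar x$ be the origin. If
$\sigma(u)>0$, apply Lemma~\ref{transversal}. If $\sigma(u)=0$, take any
$e\in K_1$. Then $G(se)=O(s^2)$, and Lemma~\ref{tangent} applies.
\end{proof}

At infinity, segments become rays. The optimal value is thus given by a ray,
up to an error with only three possible orders.

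\begin{theorem}\label{ray}
For a polyhedral problem of degree at most three there are $y_0,y_1\in\R^n$
such that, for large $t$, the point $y_1+ty_0$ lies in $S$ and has maximum
norm $t$, and $\pi(t):=f(y_1+ty_0)$ is a polynomial of degree at most three.
Moreover, either $\phi(t)=\pi(t)$ for large $t$, or
\[
\phi(t)=\pi(t)-ct^\gamma+o(t^\gamma)
\quad\text{with }c>0\text{ and }\gamma\in\{\tfrac32,-1,-3\}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{sensitivity} to the data of Lemma~\ref{projective} with
$d=3$, and write $\bar x=(y_0,0)$, $e=(y_1,1)$. Since
$t^3G(\bar x+e/t)=g_i(y_1+ty_0)$, we obtain the assertion with
$\gamma=3-\beta$ and with $\pi_i(t):=g_i(y_1+ty_0)$ in place of $\pi(t)$.

Far along the ray, $f$ agrees with a single one of its pieces. So $\pi$ is
eventually a polynomial of degree at most three, and $\phi\le\pi\le\pi_i$.
Hence the polynomial $\pi_i-\pi$ has degree at most one if $\gamma=3/2$, and
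is zero in the other cases. We may therefore replace $\pi_i$ by $\pi$.
\end{proof}

\subsection{The possible exponents}

\begin{theorem}\label{main}
We have $E_1^\pm=\{1\}$, $E_2^\pm=\{1,2\}$,
\[
E_3^+=\{1,2,3\},\qquad E_3^-=\{-3,\,-1,\,1,\,\tfrac32,\,2,\,3\},
\]
and, for every $d\ge4$,
\begin{align*}
E_d^+&=\{d-1,d\}\cup\{\alpha\in\Q^*\mid\alpha\le d-2\},\\
E_d^-&=\{d\}\cup\{\alpha\in\Q^*\mid\alpha\le d-1\}.
\end{align*}
Each of these types is realized by one polynomial on one polyhedron.
\end{theorem}

\begin{proof}
By Lemmas~\ref{norms} and~\ref{projective}, the type of $\psi$ is that of
$\phi(t)=t^dm(1/t)$. We first show that only the listed exponents occur.

If $d\le2$, then $\phi$ is eventually a polynomial of degree at most $d$, by
Lemma~\ref{general}. If $d=3$ and the type is not constant, then by
Theorem~\ref{ray} it is determined either by a nonconstant term of $\pi$ or
by the term $-ct^\gamma$.

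Let $d\ge4$ and $\alpha>d-2$. Then $m(s)\sim as^\beta$ with
$\beta=d-\alpha<2$. Since $m$ is Lipschitz, $\beta=0$ or $\beta\ge1$. If
$1<\beta<2$, then $m''(s)\sim a\beta(\beta-1)s^{\beta-2}$, and
Lemma~\ref{general} forces $a<0$. These are exactly the stated restrictions.

Conversely, $\pm x^j$ on $\R_+$ has type $(\pm,j)$ for $j=1,\dots,d$. The
remaining types are realized in Example~\ref{excubic} for $d=3$ and in
Example~\ref{exquartic} for $d\ge4$.
\end{proof}

\subsection{Coercivity and existence of solutions}

The following statement refines the theorem of~\cite{ABS}, which was not used
above.

\begin{corollary}\label{bounded}
Let $(f,S)$ be a polyhedral problem of degree at most three, with $f$ bounded
from below on $S$. Then exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\psi(t)\sim at^\alpha$ with $a>0$ and $\alpha\in\{1,2,3\}$, and
$f$ is a polynomial of degree $\alpha$ along some ray in $S$.
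\item[(ii)] The limit $\lambda_*$ is finite, $f\equiv\lambda_*$ on some ray
in $S$, and $\lambda_*-\psi(t)$ is eventually zero or is asymptotic to $c/t$
or to $c/t^3$ with $c>0$.
\end{enumerate}
In both cases $f$ has a minimizer on $S$.
\end{corollary}

\begin{proof}
The assertions on $\psi$ are contained in Theorem~\ref{main}. If
$\lambda_*=+\infty$, then Theorem~\ref{ray} gives $\pi\sim\phi$. If
$\lambda_*$ is finite, the case $\gamma=3/2$ cannot occur, and
$\pi\equiv\lambda_*$. Finally, if $\inf_Sf<\lambda_*$, minimizing sequences
are bounded and lower semi-continuity gives a minimizer. If
$\inf_Sf=\lambda_*$, the ray in (ii) consists of minimizers.
\end{proof}

\subsection{Quadratic penalties}

\begin{corollary}
Let $D$ be a polytope and $g$ a polynomial of degree at most three. Let $h$
be a polynomial of degree at most two with $\min_Dh=0$. Then the error
\[
\min_{x\in D,\ h(x)=0}g(x)\ -\ \min_{x\in D}\big(g(x)+t\,h(x)\big)
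\]
vanishes for large $t$, or is asymptotic to $c/t$ or to $c/t^3$ with $c>0$.
\end{corollary}

\begin{proof}
Take $f(x,t):=g(x)+th(x)$ on $S:=D\times\R_+$. For large $t$ the second
minimum is $\phi(t)$, and by compactness of $D$ it tends to the first. Apply
Corollary~\ref{bounded}(ii) and Lemma~\ref{norms}.
\end{proof}

\section{Examples}\label{examples}

The first two examples complete the proof of Theorem~\ref{main}. By
Lemma~\ref{norms}, it is enough to find the type of $\phi$.

\begin{example}\label{excubic}
In each of the following cubic problems, $\phi(t)$ is attained for large $t$
at a point whose last coordinate equals $t$.

(a) Let $f=x^3-xy$ on $\R_+^2$. The minimum is at $x=\sqrt{t/3}$, and
\[
\phi(t)=-\frac{2}{3\sqrt3}\,t^{3/2}.
\]

(b) Let $f=x^2y-x$, Broughton's polynomial~\cite{Broughton}, on
$[0,1]\times\R_+$. The minimum is at $x=1/(2t)$, and $\phi(t)=-1/(4t)$.

(c) Let $f=x^3-xy+y^2z$ on $[0,1]^2\times\R_+$. Minimizing in $y$ gives
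$y=x/(2t)$ and leaves $x^3-x^2/(4t)$. Hence $x=1/(6t)$ and
\[
\phi(t)=-\frac1{432\,t^3}.
\]
\end{example}

\begin{example}\label{exquartic}
Let $d\ge4$, and let $G(w,s)$ be a polynomial of degree at most four on
$\R^N\times\R$. Then $f(y,t):=t^dG(y/t,1/t)$ is a polynomial of degree at
most $d$. On the polyhedron
$S:=\{(y,t)\mid t\ge1,\ 0\le y_i\le t\text{ for all }i\}$ we have
\[
\phi(t)=t^dm(1/t),\qquad m(s)=\min_{w\in[0,1]^N}G(w,s).
\]
So it suffices to obtain $m\asymp\pm s^\beta$ for each rational $\beta\ge2$,
and $m\asymp-s^\beta$ for each rational $\beta\in(1,2)$. We use a chain of
squares, a familiar device in the study of \L ojasiewicz exponents
(compare~\cite{Kollar}):
\[
H(w):=\sum_{i=1}^{N-1}(w_{i+1}-w_1w_i)^2.
\]
On the cube, telescoping gives $|w_i-w_1^i|\le\sqrt{NH}$ for all $i$.

(a) Write $\beta\ge2$ as $\beta=2N/j$ with integers $1\le j\le N$, and put
$H_s:=H+(w_j-s)^2$. The function $\theta\mapsto\theta^{N/j}$ is Lipschitz on
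$[0,1]$. Hence there is $C>0$ such that $|w_N-s^{\beta/2}|\le C\sqrt{H_s}$ on
the cube for $0\le s\le1$, and so
\[
\tfrac12s^\beta-C^2H_s\le w_N^2\le2s^\beta+2C^2H_s.
\]
Let $\epsilon:=1/(2C^2)$ and $G_\pm:=H_s\pm\epsilon w_N^2$. Then
$G_+\ge\epsilon s^\beta/2$ and $G_-\ge-2\epsilon s^\beta$. At the point
$w_i=s^{i/j}$ we have $G_\pm=\pm\epsilon s^\beta$. Thus
$m\asymp\pm s^\beta$.

(b) Write $\beta\in(1,2)$ as $\beta=2N/(2N-j)$ with integers $1\le j<N$, and
let $G:=H+w_N^2-sw_j$. On the cube,
\[
w_1^{2N}\le2w_N^2+2NH,\qquad sw_j\le sw_1^j+\tfrac12H+\tfrac N2s^2.
\]
Therefore, for some $C>0$ and all $0\le s\le1$,
\[
G\ge\frac{w_1^{2N}}{4N}-sw_1^j-\frac N2s^2\ge-Cs^\beta.
\]
At the point $w_i=\theta^i$, where $\theta=(s/2)^{1/(2N-j)}$, we have
$G=-(s/2)^\beta$. Thus $m\asymp-s^\beta$.
\end{example}

\begin{example}
No finite list covers all branches of the tangency varieties of cubics. For
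$N\ge1$ consider, on $S:=\R^{2N+1}$,
\[
f(t,w,y):=w_N+y_1(tw_1-1)+\sum_{i=2}^Ny_i(w_i-w_1w_{i-1}).
\]
Substitute $t=1/s$, $y_1=s\eta_1$ and $y_i=\eta_i$ for $i\ge2$, and put
$\zeta:=(w,\eta)$. Then $f$ becomes
\[
F(s,\zeta)=w_N+\eta_1(w_1-s)+\sum_{i=2}^N\eta_i(w_i-w_1w_{i-1}),
\]
and the tangency condition $\nabla f=\mu\,(t,w,y)$ becomes
\begin{equation}\label{tangency}
\mu=s^2\eta_1w_1,\qquad
\nabla_\zeta F=\mu\,(w,\,s^2\eta_1,\,\eta_2,\dots,\eta_N).
\end{equation}
The Hessian of $F(s,\cdot)$ is invertible, because $F_{\eta\eta}=0$ and
$F_{\eta w}$ is triangular with unit diagonal. The function $F(s,\cdot)$ has
a unique critical point $\zeta_0(s)$. There $w_i=s^i$ and $F=s^N$, and
differentiating the last identity gives $\eta_1=-Ns^{N-1}$.

By the implicit function theorem, \eqref{tangency} has an analytic
semi-algebraic solution $\zeta(s)$ with $\zeta(0)=\zeta_0(0)$, and
$\zeta-\zeta_0=O(|\mu|)$. Hence $\mu=s^2(-Ns^N+O(|\mu|))$, so that
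$\mu=O(s^{N+2})$ and $F(s,\zeta(s))\sim s^N$. The corresponding point of the
tangency variety has norm asymptotic to $1/s$. Thus one branch satisfies
$f_k(t)\sim t^{-N}$, and every negative integer is an exponent $\alpha_k$ of
some cubic.
\end{example}

\end{document}
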